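# Sharp Entanglement Laws for Restricted Boltzmann Machine States

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Li and Das Sarma proved that short-range restricted Boltzmann machine (RBM) states obey an area law, and that $O(N)$ long-range weights can maximally entangle an interval of $N$ spins with its complement. We strengthen both theorems. For short-range networks we replace the area by a smaller functional that gives the largest possible entropy of every region, up to a factor depending only on the dimension. For long-range networks we construct a single RBM state whose entanglement entropy is within two bits of the maximum across **every bipartition**. It uses $O(N(\log N/\log\log N)^2)$ weights, and this order is optimal. We also find the optimal order for larger entropy deficits, and for making all sets of $k$ spins exactly maximally mixed. In particular, $O(N)$ weights suffice for $k=N^{1-\epsilon}$.

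## I. Introduction

A variational wave function can describe a quantum state only if it can carry the entanglement of that state. For the neural-network states of Carleo and Troyer [1], the basic results are the two theorems of Deng, Li and Das Sarma [2]. The first bounds every Rényi entropy of a range-$R$ RBM by $2R$ times the boundary area, in bits. The second gives an RBM with $O(N)$ weights in which the first $l\le N/2$ spins are maximally mixed. The second theorem depends on the choice of cut. For even $N$, the state of Ref. [2] consists of Bell pairs of which only two are coupled, so it has nearly balanced cuts with no entanglement.

Later work has extended both results. Chen *et al.* [3] bounded the Schmidt rank by the size of a separating set of neurons. Jia *et al.* [4] proved an area law for local deep networks, and Paul [5] bounded the entropy by the number of nonlinearities. Sun *et al.* [6] found random RBMs with $\Theta(N^2)$ weights whose average entropy at a given cut is maximal to leading order. Sparse graph states can have entanglement width proportional to $N$ [7], and random circuits produce approximately $k$-uniform states [8]. These works do not determine how many weights an RBM needs to be nearly maximally entangled across all cuts at once.

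In this paper we first give a form of the area law that is sharp for every geometry (Theorem 1). We then prove an entropy bound for sparse networks of any range (Theorem 2), and match it by two constructions (Theorems 3 and 4). The main consequence is that

$$
\Theta\!\left(N\left[\frac{\log (N/\Delta)}{\log\log (N/\Delta)}\right]^2\right)
$$

weights are necessary and sufficient to come within $\Delta$ bits of the maximal entropy on every cut, for $2\le\Delta\le N/16$.

Gál, Hansen, Koucký, Pudlák and Viola [9] found the order $N(\log N/\log\log N)^2$ for the number of wires in depth-two encoders of good codes. It also appears for superconcentrators [10]. We borrow two ideas from these works: hashing at several scales, and counting wires in windows of degree. The minimum distance of a code controls only small subsystems, however. To reach balanced cuts we add non-Clifford phases on an expander and estimate a high moment of the purity.

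## II. Networks and entropies: concepts and notation

An RBM on $N$ visible spins $\sigma_j=(-1)^{x_j}$ has amplitudes

$$
\Phi(\sigma)=\prod_j e^{a_j\sigma_j}\prod_h 2\cosh\Big(b_h+\sum_j W_{hj}\sigma_j\Big). \tag{1}
$$

The parameters are arbitrary complex numbers with $\Phi\not\equiv0$, and the state is normalized. The number of hidden neurons $h$ is unrestricted. The *number of weights* $m$ counts the nonzero $W_{hj}$, which are the edges of the network.

For a set $A$ of sites with complement $B$, let $S^A_\alpha$ be the Rényi entropy of the reduced state $\rho_A$. It is nonincreasing in $\alpha$, and $S_1^A$ is the von Neumann entropy. Logarithms are to base 2. The *deficit* of the cut is $\min(|A|,|B|)-S_\alpha^A$. A state is *$k$-uniform* if $\rho_A$ is maximally mixed whenever $|A|\le k$.

We identify sets of sites with vectors in $\mathbb F_2^N$, and write $\chi_u=\prod_{j\in u}\sigma_j=(-1)^{u\cdot x}$. The binary entropy function is $H$. The following factors are standard in RBM constructions (compare Refs. [2, 11]).

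**Lemma 1.**—Up to a constant and a change of visible biases, one hidden neuron with $|u|$ weights produces $1+z\chi_u$ for any $z\neq0$. Hence it produces $e^{i\theta\chi_u}$ for $0<|\theta|<\pi/2$. The factor $(-1)^{(u\cdot x)(v\cdot x)}$ costs at most $2(|u|+|v|)$ weights.

*Proof.* With weights $i\pi/4$ on $u$, the neuron contributes

$$
e^{-b-\frac{i\pi}{4}\sum_{j\in u}\sigma_j}\big(1+e^{2b}i^{|u|}\chi_u\big).
$$

Choose $b$ with $e^{2b}i^{|u|}=z$. The choice $z=i\tan\theta$ gives the phase. Finally, $(-1)^{(u\cdot x)(v\cdot x)}=e^{i\pi(1-\chi_u-\chi_v+\chi_{u+v})/4}$. ∎

## III. A sharp area law for short-range networks

Place the spins at the centers of the unit cells of $\Lambda=[0,L]^d$, and the hidden neurons anywhere in $\Lambda$. The network has *range $R$* if its edges have Euclidean length at most $R$. Let $\mathcal S(A)$ count the nearest-neighbor bonds between $A$ and $B$, and let $1_A$ be the indicator of the cells of $A$. Define

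$$
\mathcal C_R(A)=\inf_{\phi\ \mathrm{smooth}}\int_\Lambda\big(|1_A-\phi|+2R\,|\nabla\phi|\big).
$$

This is the $L^1$ total-variation energy of Chan and Esedoḡlu [12].

A *crossing path* is a path $a$–$h$–$b$ in the network with $a\in A$, $h$ hidden and $b\in B$. Let $\kappa(A)$ be the largest number of vertex-disjoint crossing paths.

**Theorem 1.**—The following hold for every region $A$ and every $\alpha\in[0,\infty]$.

(a) For a given graph of allowed edges, the maximum of $S^A_\alpha$ over the parameters is $\kappa(A)$.

(b) Every range-$R$ RBM satisfies

$$
S_\alpha^A\le \mathcal C_R(A)\le 2R\,\mathcal S(A). \tag{2}
$$

(c) If $\sqrt d\le R\le L$, some range-$R$ RBM has $S_\alpha^A\ge c_d\,\mathcal C_R(A)$, where $c_d>0$ depends only on $d$.

*Proof.* (a) Every path from $A$ to $B$ contains a crossing path. By Menger's theorem, some set $Z$ of $\kappa(A)$ neurons meets all crossing paths. Write (1) as a sum over the hidden spins and fix the values of the neurons in $Z$. No remaining hidden neuron is adjacent to unfixed spins on both sides, so the resulting vector is a product across the cut. The Schmidt rank is therefore at most $2^{\kappa(A)}$. This is the separation argument of Ref. [3].

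For equality, keep only $\kappa(A)$ disjoint paths and realize $e^{i\pi\sigma_a\sigma_b/4}$ on each. This gives $\kappa(A)$ maximally entangled pairs.

(b) Take $\kappa=\kappa(A)>0$ disjoint crossing paths. Let $f_0$ and $f_1$ be the indicators of the cells of their endpoints in $A$ and in $B$. Translating cell to cell transports $f_0$ to $f_1$ and moves no point farther than $2R$. For $1<p<\infty$, an optimal coupling $\pi$ for the cost $|x-y|^p$ thus satisfies $\int|x-y|^p\,d\pi\le\kappa(2R)^p$.

We use a known consequence of displacement convexity [13]. If both marginals of such an optimal coupling have density at most 1, then so does its image under $(x,y)\mapsto(1-\tau)x+\tau y$, for $0\le\tau\le1$. This image is supported in the convex set $\Lambda$. As in Loeper's inequality [14], Hölder's inequality gives

$$
\int\phi\,(f_0-f_1)\le\int_0^1\!\!\int|\nabla\phi((1-\tau)x+\tau y)|\,|x-y|\,d\pi\,d\tau
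\le 2R\,\kappa^{1/p}\|\nabla\phi\|_{p/(p-1)}.
$$

Let $p\to\infty$. Since $|f_0-f_1|\le1$,

$$
\kappa=\int 1_A(f_0-f_1)\le\|1_A-\phi\|_1+2R\|\nabla\phi\|_1 .
$$

This proves the first inequality in (2). For the second, extend $1_A$ by reflection and mollify it. Its total variation inside $\Lambda$ is $\mathcal S(A)$.

(c) Fix a smooth function $\zeta\ge0$ supported in the unit ball, with $\zeta(0)>0$. Let $P(x,y)$ be $\zeta((x-y)/R)$, normalized so that $\int_\Lambda P(x,y)\,dy=1$. Since $R\le L$, we have $P+R|\nabla_xP|=O_d(R^{-d})$.

Put $\phi(x)=\int_\Lambda P(x,y)1_A(y)\,dy$. Using $\int_\Lambda\nabla_xP\,dy=0$, we get for almost every $x$

$$
|1_A-\phi|(x)+2R|\nabla\phi|(x)\le O_d(R^{-d})\int_{y\in\Lambda,\ |y-x|\le R}|1_A(y)-1_A(x)|\,dy.
$$

Hence $\mathcal C_R(A)=O_d(R^{-d}n_{AB})$, where $n_{AB}$ counts the pairs of sites in $A\times B$ at distance at most $R+\sqrt d\le2R$. Each site lies in $O_d(R^d)$ such pairs, so a greedy choice gives $\Omega_d(R^{-d}n_{AB})$ disjoint ones. Put a hidden neuron at the midpoint of each and apply (a). ∎

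The right-hand side of (2) is the bound of Ref. [2]. The functional $\mathcal C_R$ is smaller for tilted boundaries, where it sees the Euclidean area, and it discounts structure finer than $R$. By (c), no further improvement beyond a constant factor is possible for any region.

## IV. Volume-law entanglement in long-range networks

Theorem 1 lets the network depend on the region. We now ask one network to serve all regions.

### A. An obstruction for sparse networks

**Theorem 2.**—Let $Q$ be a set of $n$ visible sites. Suppose the hidden neurons adjacent to $Q$ have total degree at most $wn$, where $w\ge1$. For every $1\le k\le n$ there is a region $A$ with $|A|\le k$ such that, for all parameter values and all $\alpha$,

$$
S_\alpha^A\le |A|-\left\lfloor n\lambda^{-7\sqrt w}\right\rfloor,\qquad \lambda=30w^2n/k .
$$

*Proof.* We may assume $n\ge\lambda^{7\sqrt w}$. Consider only hidden neurons adjacent to $Q$. Let $\mathcal H_i$ consist of those with degree in $(\lambda^i,\lambda^{i+1}]$. The numbers $i/8$ for $1\le i\le\lceil4\sqrt w\rceil$ sum to more than $w$. So we can fix $1\le i\le5\sqrt w$ such that $\mathcal H_i$ has total degree at most $in/8$.

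Call a site of $Q$ *good* if it has degree at most $4w$ and at most $i/2$ neighbors in $\mathcal H_i$. By Markov's inequality, at least $n/2$ sites are good.

Put $t=\lceil wn/\lambda^{i+1}\rceil$. Since $i+2\le7\sqrt w$, we have $i\le\lambda\le t\le2wn/\lambda^{i+1}$. At most $t$ neurons have degree above $\lambda^{i+1}$, and $|\mathcal H_i|\le\lambda t$.

Choose a uniformly random set $Z\subseteq\mathcal H_i$ of size $\min(t,|\mathcal H_i|)$. It contains any given set of at most $i/2$ neurons of $\mathcal H_i$ with probability at least $(2\lambda)^{-i/2}\ge\lambda^{-i}$. Also $n/(2\lambda^i)\ge3t$, because $\lambda\ge30w$. Hence, for some $Z$, there is a set $T$ of $3t$ good sites whose neighbors in $\mathcal H_i$ all lie in $Z$.

Let $A$ consist of $T$ and all sites that share with $T$ a hidden neuron of degree at most $\lambda^i$. Then

$$
|A|\le3t(1+4w\lambda^i)\le30w^2n/\lambda=k .
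$$

Every crossing path starts in $A\setminus T$, or passes through $Z$, or passes through a neuron of degree above $\lambda^{i+1}$. Thus $\kappa(A)\le(|A|-3t)+t+t=|A|-t$. Since $t\ge n\lambda^{-7\sqrt w}$, Theorem 1(a) completes the proof. ∎

### B. Sparse phase states

Both constructions use a random matrix with a sparse factorization. The next lemma adapts the range detectors of Ref. [9].

**Lemma 2.**—Let $\lambda\ge2$ and $\ell,r,s\ge1$ be integers with $s\lambda^\ell\ge N$. There is a random $N\times N$ matrix $G$ over $\mathbb F_2$, with independent rows $g_j$, such that:

(i) the factor $(-1)^{x^TGx}$ always costs at most $(32\ell^2+2\ell r)N$ weights;

(ii) $|\mathbb E(-1)^{g_j\cdot u}|\le\beta:=e^{-r/(32\lambda^2)}$ whenever $|u|\ge s$.

*Proof.* Put $p=4(\ell+3)$. For each level $i=1,\dots,\ell$, put $b=s\lambda^i$ and choose $p$ independent uniformly random maps from the sites to $16\lambda b$ bins. Each map has its own bins.

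Fix $u$ of size $y\in[b/\lambda,b]$ and reveal its $py$ images one at a time. Each falls into an occupied bin with conditional probability at most $1/(16\lambda)$. The probability of at least $py/4$ such collisions is at most

$$
2^{py}(16\lambda)^{-py/4}=\lambda^{-(\ell+3)y}.
$$

There are at most $(3N/y)^y\le(3\lambda^\ell)^y$ sets of size $y$, and $\sum_{y\ge1}(3/8)^y<1$. We can therefore fix the maps of level $i$ so that every such $u$ has fewer than $py/4$ collisions. Then at least $py/2$ bins contain exactly one site of $u$. These form a fraction at least $1/(32\lambda^2)$ of the bins of that level. Every $u$ with $|u|\ge s$ falls in the size range of some level.

Regard each bin as the set of sites it contains. To form $g_j$, draw $r$ independent uniform bins from each level, keep each with probability $1/2$, and add those kept modulo 2. If a fraction $f_i$ of the bins of level $i$ has odd overlap with $u$, then $\mathbb E(-1)^{g_j\cdot u}=\prod_i(1-f_i)^r$. This gives (ii).

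For a bin $U$, let $V_U$ be the set of $j$ for which $g_j$ uses $U$ an odd number of times. Then $x^TGx=\sum_U(U\cdot x)(V_U\cdot x)$. We have $\sum_U|U|=\ell pN\le16\ell^2N$ and $\sum_U|V_U|\le\ell rN$, so Lemma 1 gives (i). ∎

For a matrix $M$ over $\mathbb F_2$ and a simple graph $E$ on the sites, consider the state

$$
\psi(x)=2^{-N/2}(-1)^{x^TMx}\exp\Big(\frac{i\pi}{8}\sum_{\{j,l\}\in E}\sigma_j\sigma_l\Big). \tag{3}
$$

Put $\Gamma=M+M^T$, and let $\mathcal N(u)$ be the set of $E$-neighbors of $u$.

**Lemma 3.**—The state (3) satisfies

$$
2^{|A|}\operatorname{Tr}\rho_A^2=2^{-|B|}\sum_{u\subseteq A}\sum_{v\subseteq B}(-1)^{u^T\Gamma v}F(u,v), \tag{4}
$$

where $F$ depends only on $E$. We have $F(u,v)=\pm1$ if every site of $u$ has an even number of $E$-neighbors in $v$ and vice versa, and $F(u,v)=0$ otherwise.

For fixed $u$, the sum over $v$ vanishes if $\Gamma u$ meets $B\setminus\mathcal N(u)$. The same holds with the two sides exchanged.

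*Proof.* Start from

$$
\operatorname{Tr}\rho_A^2=\sum_{u\subseteq A,\,v\subseteq B}\ \sum_x\psi(x)\,\overline{\psi(x+u)}\,\overline{\psi(x+v)}\,\psi(x+u+v).
$$

The quadratic form contributes $(-1)^{u^T\Gamma v}$. An edge of $E$ joining $u$ to $v$ contributes $e^{i\pi\sigma_j\sigma_l/2}=i\sigma_j\sigma_l$, and every other edge contributes 1. The average of this product over $\sigma$ is $F(u,v)$. It is nonzero exactly when all degrees between $u$ and $v$ are even. The number of these edges is then even, so $F=\pm1$.

If $j\in\Gamma u\cap B$ and $j\notin\mathcal N(u)$, flipping $v_j$ preserves $F$ and reverses the sign of the summand. ∎

For empty $E$, we recover the usual criterion for graph states: $\rho_A$ is maximally mixed if $\Gamma u$ meets $B$ for every nonempty $u\subseteq A$.

We will also use the following identity for $\Gamma=G+G^T+\Gamma_1$:

$$
(\Gamma u)_j=g_j\cdot u+\sum_{l\in u}(g_l)_j+(\Gamma_1u)_j. \tag{5}
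$$

Once $\Gamma_1$ and the rows indexed by $u$ are fixed, these bits are independent for $j\notin u$. Lemma 2(ii) bounds their biases.

### C. Exactly maximal entanglement

Define

$$
w_*(N,k)=\left[\frac{\log N}{\log\big((N/k)\log N\big)}\right]^2 .
$$

**Theorem 3.**—There is a constant $c_0>0$ such that, for $1\le k\le c_0N$, the least number of weights of a $k$-uniform RBM state is $\Theta(Nw_*(N,k))$. At the same cost, the first $\lfloor N/2\rfloor$ spins can also be made maximally mixed.

*Proof.* A $k$-uniform state has no isolated site, so $w=m/N\ge1$. Theorem 2, with $Q$ the set of all sites, gives

$$
7\sqrt w\,\log(30w^2N/k)>\log N.
$$

If $w\le\log^2N$, the logarithm on the left is $O(\log((N/k)\log N))$, so $w=\Omega(w_*)$. Otherwise $w>\log^2N\ge w_*$.

For the construction, put $y=k/N$. Apply Lemma 2 with $s=1$, $\ell=\lceil\log N/\log\lambda\rceil$, and

- $\lambda=\lfloor y^{-1/4}\rfloor$ and $r=1$, if $N/k\ge\log N$;
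- $\lambda=\lceil(\log N)^{1/3}\rceil$ and $r=\lambda^2$, otherwise.

In both cases $\ell^2+\ell r=O(w_*)$ and $r/\lambda^2\ge\sqrt y$. Take $M=G$ and $E$ empty.

Let $1\le|u|\le k$. By (5), $|\Gamma u|$ dominates a sum of at least $N/2$ independent bits, each equal to 1 with probability at least $(1-\beta)/2\ge\sqrt y/128$. Chernoff's bound gives

$$
\Pr\big[\,|\Gamma u|\le N\sqrt y/512\,\big]\le e^{-N\sqrt y/2048}.
$$

There are at most $e^{Ny\ln(e/y)}$ such sets $u$. For small enough $c_0$, some $G$ therefore has $|\Gamma u|>2k$ for all of them.

Now put $n=\lfloor N/2\rfloor$, and consider the block of $\Gamma$ with rows $1,\dots,n$ and columns $n+1,\dots,2n$. Adding $x_jx_{j+n}$ to the quadratic form flips the $j$th diagonal entry of this block. The $j$th leading principal minor is affine in that entry, with the preceding minor as coefficient. Successive choices therefore make all these minors equal to 1, at a cost of at most $4n$ weights.

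The block is now invertible, so the first $n$ spins are maximally mixed. Each $\Gamma u$ has changed in at most $|u|$ places. Thus $|\Gamma u|>k$ for $1\le|u|\le k$, and the state is $k$-uniform. ∎

For $k=\lfloor N^{1-\epsilon}\rfloor$ the cost is $O(N/\epsilon^2)$. This retains the conclusion and the linear cost of Theorem 2 of Ref. [2], and adds maximal entanglement for every set of up to $N^{1-\epsilon}$ spins, whatever its shape. The result also has a short-range version.

**Corollary 1.**—There is $c'_d>0$ such that, for $R\le L$ and $1\le k\le c'_dR^d$, the least number of weights of a $k$-uniform range-$R$ RBM on $\Lambda$ is $\Theta_d(Nw_*(R^d,k))$.

*Proof.* Partition $\Lambda$ into boxes with sides between $\lfloor R/\sqrt d\rfloor$ and $2\lfloor R/\sqrt d\rfloor$. In each box use the state of Theorem 3, with its hidden neurons at the center. A tensor product of $k$-uniform states is $k$-uniform.

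Conversely, each hidden neuron of a range-$R$ network is adjacent to $O_d(1)$ boxes. Some box therefore satisfies the hypothesis of Theorem 2 with $w=O_d(m/N)$. The lower bound follows as in Theorem 3. ∎

### D. Nearly maximal entanglement across every bipartition

No state of $N\ge8$ qubits has zero von Neumann deficit on every cut [15]. A Haar-random state has a deficit of about $0.72$ bits at a balanced cut [16]. We now show that a sparse RBM comes comparably close to the maximum on all cuts.

**Theorem 4.**—Let $N$ be sufficiently large, $2\le\Delta\le N/16$, $K=N/\Delta$ and $0\le\alpha\le2$. The least number of weights of an RBM state with

$$
S^A_\alpha\ge\min(|A|,|B|)-\Delta\qquad\text{for every }A
$$

is $\Theta\big(N(\log K/\log\log K)^2\big)$, with absolute implied constants.

Moreover, fix $0<\epsilon\le1/10$ and allow the constants to depend on $\epsilon$. For some $c>0$, the state with $\Delta=2$ can be chosen $\lfloor cN\rfloor$-uniform, with deficit at most $2^{-cN}$ whenever $|A|\le(\frac12-\epsilon)N$.

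*Proof of the lower bound.* If $m<N/2$, then $\lfloor N/2\rfloor$ isolated sites form a region of zero entropy. So $w=2m/N\ge1$. Theorem 2 with $n=N$ and $k=\lfloor N/2\rfloor$ gives

$$
N(90w^2)^{-7\sqrt w}<\Delta+1\le2\Delta.
$$

Hence $7\sqrt w\log(90w^2)>\log(K/2)$, which forces $w=\Omega((\log K/\log\log K)^2)$.

*Proof of the upper bound.* It suffices to treat $\alpha=2$. For the first assertion one may take $\epsilon=1/10$.

The quantity $2^{|A|}\operatorname{Tr}\rho_A^2$ is the sum of the squared expectations of all Pauli strings on $A$, so it increases with $A$. It is therefore enough to bound it when

$$
\lfloor(\tfrac12-\epsilon)N\rfloor\le|A|\le N/2. \tag{6}
$$

For large $N$, these cuts satisfy $N/3\le|A|\le|B|\le0.6N+1$.

**Step 1: the state.** Define $\delta<1/2$ by $H(\delta)=\epsilon^2/64$, so that $\delta\le\epsilon^2/128$. Fix an even integer $D\ge4/\delta^2$ and an even integer $t\ge14D/\delta$. Put

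$$
\gamma=\delta/D,\qquad\eta=2^{-t}/t,\qquad\mu=(t+3)/\eta^2 .
$$

These constants depend only on $\epsilon$. The state (3) has three ingredients.

The first is a fixed graph $E$ of maximum degree at most $D$, in which any two disjoint sets of at least $\delta N$ sites are joined by an edge. To obtain it, take the edges $\{j,\pi(j)\}$ of $D/2$ random permutations $\pi$, and discard loops and repetitions. The failure probability is at most $4^Ne^{-D\delta^2N/2}<1$.

The second is the matrix $G$ of Lemma 2, with

$$
s=\lfloor N/K^3\rfloor+1,\quad \lambda=\lceil(\log K)^{1/3}\rceil,\quad
\ell=\Big\lceil\frac{3\log K}{\log\lambda}\Big\rceil,\quad r=\lceil32\lambda^2\ln(12/\epsilon)\rceil .
$$

Then $\beta\le\epsilon/12$, $\ell=\Theta(\log K/\log\log K)$ and $r=O_\epsilon(\ell)$.

The third is an independent random graph containing each pair of sites with probability $\mu/N$. Let $\Gamma_1$ be its adjacency matrix. Let $M$ be $G$ plus the upper triangular part of $\Gamma_1$, so that $\Gamma=G+G^T+\Gamma_1$.

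With probability at least $1/2$, the random graph has at most $\mu N$ edges. In that case the state costs at most $(32\ell^2+2\ell r+4\mu+D)N$ weights, which is the required order.

**Step 2: splitting the purity.** Call $u\subseteq A$ *light* if $|\mathcal N(u)\cap B|\le\delta N$, and *heavy* otherwise. Define light and heavy $v\subseteq B$ symmetrically. We need two facts, each valid on both sides of the cut.

- A light $u$ has $|u|<\delta N$. Indeed, it has no edge to $B\setminus\mathcal N(u)$, which contains at least $\delta N$ sites.
- For a heavy $u$, at most $2^{|B|-\gamma N}$ sets $v$ have $F(u,v)\ne0$. Indeed, each site of $u$ imposes a parity condition on at most $D$ coordinates of $v$. Together these conditions involve more than $\delta N$ coordinates. A basis of the conditions involves the same coordinates, so their rank is at least $\delta N/D$.

Put

$$
\mathcal L_A=\{u\subseteq A:\ |u|\le\delta N,\ |\Gamma u\cap B|\le\delta N\},
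$$

and define $\mathcal L_B$ symmetrically. By Lemma 3, a light $u$ outside $\mathcal L_A$ contributes zero to (4) after summing over $v$, and likewise for light $v$.

Split (4) into the terms with $u$ light, plus those with $v$ light, minus those with both light, plus those with both heavy. There are at most $2^{2H(\delta)N}\le2^{N/4}$ terms with both light. Thus

$$
2^{|A|}\operatorname{Tr}\rho_A^2\le|\mathcal L_A|+2^{|A|-|B|}|\mathcal L_B|+2^{-N/4}+|Y_A|, \tag{7}
$$

where

$$
Y_A=2^{-|B|}\sum_{u,v\ \mathrm{heavy}}(-1)^{u^T\Gamma v}F(u,v).
$$

**Step 3: light terms.** With probability $1-o(1)$, the following property holds. It does not refer to any cut.

> **(P)** If $|u|,|u'|\le\delta N$ and $|u|,|u'|,|u+u'|\ge s$, then the pair $((\Gamma u)_j,(\Gamma u')_j)$ takes each of its four values at no fewer than $(1-\epsilon)N/4$ sites $j$.

To prove this, condition on $\Gamma_1$ and on the rows $g_l$ with $l\in u\cup u'$. By (5), the pairs at the other sites are independent. Fourier inversion and Lemma 2(ii), applied to $u$, $u'$ and $u+u'$, show that each value has probability at least $(1-3\beta)/4$. Its expected number of occurrences is at least

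$$
(1-2\delta)(1-3\beta)N/4\ge(1-\epsilon/2)N/4.
$$

By Hoeffding's inequality, (P) fails for $(u,u')$ with probability at most $4e^{-\epsilon^2N/32}$. There are at most $2^{\epsilon^2N/32}$ pairs, so a union bound proves the claim.

Assume (P), and suppose $u,u'\in\mathcal L_A\cup\mathcal L_B$ have $|u|,|u'|,|u+u'|\ge s$. If they lie on the same side, then $|\Gamma u\cup\Gamma u'|\le|B|+2\delta N<0.61N$, whereas (P) gives at least $0.675N$. If they lie on opposite sides, then $|\Gamma u\cap\Gamma u'|\le2\delta N$, whereas (P) gives at least $0.225N$. Both cases are impossible.

Therefore $\mathcal L_A\cup\mathcal L_B$ is covered by two Hamming balls of radius $s-1$, one of them centered at the empty set. The two families share only the empty set, so for every cut (6),

$$
|\mathcal L_A|+|\mathcal L_B|\le2V+1\le3V,\qquad V=\sum_{i<s}\binom Ni. \tag{8}
$$

**Step 4: heavy terms.** Fix $G$ and a cut (6). We bound the $t$th moment of the real number $Y_A$ over $\Gamma_1$.

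Call a tuple $(u_i,v_i)_{i=1}^t$ *admissible* if all its sets are heavy and $F(u_i,v_i)\ne0$ for every $i$. Give each $a\in A$ the pattern $z_a=((u_1)_a,\dots,(u_t)_a)\in\mathbb F_2^t$. Give each $b\in B$ the pattern $z_b$ formed in the same way from the $v_i$. Since

$$
\sum_i u_i^T\Gamma_1v_i=\sum_{a\in A,\,b\in B}(\Gamma_1)_{ab}\,(z_a\cdot z_b),
$$

independence of the edges gives

$$
\mathbb E\,Y_A^t\le2^{-t|B|}\sum_{\mathrm{admissible}}(1-2\mu/N)^{\#\{(a,b):\,z_a\cdot z_b=1\}}. \tag{9}
$$

Call a pattern *popular* on one side if it occurs at $\eta N$ or more sites of that side. On each side, at most $2^t\eta N=N/t$ sites have unpopular patterns. Call these sites *exceptional*.

Suppose first that a popular pattern on $A$ and a popular pattern on $B$ have inner product 1. Then the exponent in (9) is at least $\eta^2N^2$. There are at most $2^{tN}$ tuples in all, so the tuples of this kind contribute at most

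$$
2^{tN}e^{-2\mu\eta^2N}\le2^{-3N}.
$$

For every other tuple, let $P$ be the span of the popular patterns on $A$. All nonexceptional patterns lie in $P$ on $A$, and in $P^\perp$ on $B$. We count these tuples. There are at most $2^{t^2}$ choices for $P$, at most $2^N$ for the exceptional set, and at most $2^{2N}$ for the patterns on that set. Fix these data and put $p=\dim P$.

If $p\le t/2$, choose the remaining patterns on $A$, in at most $2^{p|A|}$ ways. This determines every $u_i$. Fix a set $J$ of $t-p$ coordinates that determine an element of $P^\perp$. By Step 2, each $v_i$ with $i\in J$ has at most $2^{|B|-\gamma N}$ admissible values. These sets determine all remaining patterns on $B$.

If $p>t/2$, exchange the sides. Choose the patterns on $B$ in at most $2^{(t-p)|B|}$ ways. Then choose $p$ determining sets $u_i$, each in at most $2^{|A|-\gamma N}$ ways.

Since $|A|\le|B|$, either case gives at most $2^{t|B|-\gamma tN/2}$ tuples. As $\gamma t\ge14$, the total contribution of these tuples to (9) is at most

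$$
2^{t^2+3N-\gamma tN/2}\le2^{t^2-4N}.
$$

Hence $\mathbb E\,Y_A^t\le2^{1-3N}$ for large $N$. Because $t$ is even, Markov's inequality gives $\Pr[|Y_A|>2^{-N/t}]\le2^{1-2N}$. With probability at least $1-2^{1-N}$, therefore,

$$
|Y_A|\le2^{-N/t}\qquad\text{for every cut (6).} \tag{10}
$$

**Step 5: conclusion.** For large $N$, some outcome satisfies (P), (10) and the weight bound of Step 1. For this state, (7) and (8) give

$$
2^{|A|}\operatorname{Tr}\rho_A^2\le3V+o(1)\le4V .
$$

Every deficit is thus at most $2+\log V$. If $s=1$, then $V=1$ and we are done. Otherwise $N\ge K^3$, so $\Delta\ge K^2\ge4$. Using $H(y)\le2\sqrt y$ and $K\ge16$, we get

$$
\log V\le NH(K^{-3})\le2\Delta/\sqrt K\le\Delta/2\le\Delta-2 .
$$

This proves the first assertion.

Finally, let $\Delta=2$, so that $s=1$. Property (P), with $u'$ any singleton other than $u$, gives

$$
|\Gamma u|\ge(1-\epsilon)N/2\qquad\text{for }1\le|u|\le\delta N. \tag{11}
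$$

If $|A|=\lfloor(\frac12-\epsilon)N\rfloor$, the right side of (11) exceeds $|A|+\delta N$. Then $\mathcal L_A$ contains only the empty set, and (7) is at most $1+2^{1-2\epsilon N}+2^{-N/4}+2^{-N/t}$. The deficit is exponentially small for these regions, and by monotonicity for all smaller ones.

If $|A|\le\delta N/D$, every nonempty $u\subseteq A$ has $|A\cup\mathcal N(u)|\le2\delta N$. By (11), $\Gamma u$ meets $B\setminus\mathcal N(u)$. Only the empty set $u$ survives in (4), so $\rho_A$ is maximally mixed. ∎

The logarithmic factor in Theorem 4 is the price of having a single hidden layer. A deep Boltzmann machine has a second hidden layer, which is connected to the first and is also summed over.

**Corollary 2.**—For large $N$, a deep Boltzmann machine with $O(N)$ weights has deficit at most two bits on every cut, for $0\le\alpha\le2$.

*Proof.* Spielman [17] constructed binary linear codes of constant rate and constant relative distance whose encoders have $O(N)$ two-input XOR gates. In Lemma 2, replace the bins by a single level consisting of the output linear forms of such an encoder. Then $r=O(1)$ draws give property (ii) with $s=1$ and $\beta\le1/120$. This property and the independence of the rows are all that the entropy estimate of Theorem 4 uses, with $\epsilon=1/10$.

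Represent each gate value by a neuron of the second layer. Enforce each gate by the three-spin factor $1+\sigma\sigma'\sigma''$ of Lemma 1. The sum over the second layer then retains exactly one assignment. The form $x^TGx$ becomes a sum of $O(N)$ products of a visible bit and an output bit, each costing four weights. The other two ingredients of the state already cost $O(N)$ weights. ∎

## V. Conclusion and outlook

We have determined, up to a constant depending on the dimension, the largest entropy that a short-range RBM can place across any given boundary. For long-range RBMs, linearly many weights bring every cut within an arbitrarily small fixed fraction of $N$ of its maximal entropy. Coming within two bits costs a further factor of order $(\log N/\log\log N)^2$, which a second hidden layer removes.

Three questions remain. Our constructions are probabilistic and their constants are large, so explicit networks would be useful. The upper bound in Theorem 4 is proved only for $\alpha\le2$, whereas the lower bound holds for all orders. Finally, we do not know whether the two-bit deficit can be lowered to the Page value at the same cost.
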